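# A SINGLE TREE FOR MULTIFLOWS AND MULTICUTS IN GRAPHS EXCLUDING A SERIES-PARALLEL MINOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a minor-closed class of graphs admits constant-factor approximations by a single tree, for all edge capacities, if and only if it excludes some series-parallel graph. More precisely, for each series-parallel graph $H$ there is a constant $K$ with the following property. Every $H$-minor-free graph $G$ with integer capacities has a tree $T$ on the same vertex set such that $G$ can be routed in $T$, and $T$ can be routed in $G$ along integral paths with congestion $K$. This covers the $k$-outerplanar graphs and the graphs of bounded path-width. In these graphs we obtain a 4-approximation with constant congestion for the weighted edge-disjoint paths problem, and a constant approximation without congestion when all capacities are at least $K$.

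## 1 Introduction

This paper studies when routing and cut problems in an undirected graph can be solved on one tree.

An instance consists of a graph $G=(V,E)$, positive integer capacities $c$, and a list of pairs of vertices, called *nets*. The *maximum integer multiflow problem* (MaxIMF) asks for as many paths as possible, each joining the two vertices of a net, with at most $c(e)$ of them using any edge $e$. In the *weighted edge-disjoint paths problem* (WEDP), each net has a profit and may be routed once, and the total profit is to be maximized. A solution has *congestion* $K$ if it respects the capacities $Kc$. The *minimum multicut problem* (MinMC) asks for a set of edges of least capacity that separates all the nets.

These problems are well understood in trees. Garg, Vazirani and Yannakakis [10] compute an integer multiflow and a multicut whose values are within a factor of 2. Chekuri, Mydlarz and Shepherd [6] round the linear relaxation of WEDP within a factor of 4.

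Bentz [2] asked which property of trees is responsible for such results, and how far they extend. His method is to choose one spanning tree whose fundamental cuts are small, and to solve the instance there. It succeeds for a fixed cyclomatic number, and for $k$-edge-outerplanar graphs whose capacities are within a constant factor of each other. He observed that it breaks down in the latter graphs for general capacities.

Naves, Shepherd and Xia [15] gave the tree capacities of its own. They proved that every capacitated outerplanar graph has a single tree approximating all its cuts within a factor of 14, and deduced a constant approximation for WEDP in these graphs. They remarked that the technique seems to stop at outerplanar graphs, and asked for a graph parameter that guarantees such a tree. To our knowledge, no constant bound was known for 2-outerplanar graphs or for general bounded path-width. For arbitrary graphs, single trees with a polylogarithmic loss exist [17, 19].

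More is known if one does not insist on a single tree. Outerplanar graphs [12], $k$-outerplanar graphs [4, 5] and graphs of bounded path-width [14] embed into *random* trees with constant distortion. By duality, they are approximated by convex combinations of trees [1, 18]. As explained in [15], this does not suffice for selecting a set of nets, since every tree of the combination may be wrong on some cut. Other methods bound the integrality gap of the *unweighted* disjoint paths problem in graphs of bounded tree-width [7, 9]. The flow-cut gap is bounded for integer flows in series-parallel and $k$-outerplanar graphs [8], and a bound for fractional flows in bounded tree-width has been announced [16].

We determine the exact range of the single-tree method among minor-closed classes. If a class excludes one series-parallel graph, then each of its members, with any integer capacities, is equivalent up to a constant factor to a tree on the same vertices. The equivalence holds for all cuts and all *integral* multiflows at once (Theorem 1). If the class contains all series-parallel graphs, then even the cuts cannot be approximated by such a tree (Theorem 2). The parameter sought in [15] is thus the depth of the largest diamond minor. Our constant depends only on the excluded graph, but it is very large.

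The proof is an induction on the tree-width. We cut the graph into layers, each of which falls apart into graphs of smaller tree-width. The main step chooses the layers so that a flow entering one of them can be routed almost without loading the next ones. This is where the excluded minor is used, and it prevents the losses of successive layers from accumulating. Three ideas have earlier counterparts. Decreasing the size of the separators by cutting edges is used in [7, 9]. Lemma 3 is an analogue for capacities of the peeling lemma of [13]. Leaving slack so that errors decay geometrically appears in [11, 12, 14, 15].

Section 2 gives the definitions. Section 3 states the two theorems, derives the algorithmic consequences and proves the lower bound. Section 4 contains general constructions of trees, Section 5 introduces the layers, and Section 6 shows how to choose them. Section 7 completes the proof of Theorem 1.

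## 2 Preliminary notations and definitions

### 2.1 Notations and classical definitions

Capacities are integers unless stated otherwise, and loops are discarded. For a graph $G$ and a set $S$ of vertices, $\delta S$ is the set of edges leaving $S$, and $G(\delta S)$ is its capacity. The minimum capacity of a cut separating $S$ from $S'$ is $\lambda_G(S,S')$. The graph $G+G'$ is obtained by adding capacities, and $\alpha G$ by multiplying them by $\alpha$.

A *supply* is a function $d:V\to\mathbb N$. It *can be sent to $Z$ in $G$* if some flow within the capacities carries $d(v)$ units from each $v$ to the set $Z$. This is a single-commodity problem, so the flow may be taken integral. For a partition $\mathcal P$ of $V$, a *cut edge* is an edge joining two parts, and $d_{\mathcal P}(v)$ is the total capacity of the cut edges at $v$.

A graph is *series-parallel* if its tree-width is at most 2. Let $M_0$ be a single edge, whose ends are called its *poles*. Let $M_{j+1}$ consist of two copies of $M_j$, composed in series if $j$ is even and in parallel if $j$ is odd. Then $M_{2i}$ is the $i$th *diamond graph*, and $M_{2i+2}$ arises from it by replacing every edge with a 4-cycle. This replacement contains, as a minor, the old edge together with a parallel path of length two. Hence every 2-tree, and so every series-parallel graph, is a minor of some $M_k$.

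### 2.2 New notions

We write $D\preceq G$ if each edge $uv$ of $D$ can be given as many $u$–$v$ paths of $G$ as its capacity, so that all these paths together respect the capacities of $G$. This relation is transitive and can be added. It is preserved when the same vertices are identified on both sides. It implies $D(\delta S)\le G(\delta S)$ for all $S$, and the converse holds when $G$ is a tree.

Let $\emptyset\ne Z\subseteq V$. A *tree for $Z$ of quality $\alpha$* is a capacitated tree $T$ with vertex set $Z$ such that $T\preceq\alpha G$ and
$$c_T(e)\ge\lambda_G(Z_e,Z\setminus Z_e)\quad\text{for every edge } e \text{ of } T,$$
where $Z_e$ is one side of $T-e$. Edges of capacity 0 are allowed in $T$. We denote by $\tau(G,Z)$ the least positive integer $\alpha$ for which such a tree exists, and put $\tau(G)=\tau(G,V)$. Thus $\tau(G)\le\alpha$ means that
$$G\preceq T\preceq\alpha G$$
for some tree $T$ on $V$. In particular, $T$ approximates every cut of $G$ within a factor of $\alpha$.

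## 3 Replacing the graph by a tree

Our main result is the following.

**Theorem 1.** *For every series-parallel graph $H$ there is an integer $K$ such that $\tau(G)\le K$ for every $H$-minor-free graph $G$ with integer capacities. For fixed $H$, the tree and its routing in $G$ can be computed in polynomial time.*

The theorem applies to graphs of bounded cyclomatic number or feedback vertex number, which exclude a union of disjoint triangles. It applies to graphs of bounded path-width, which exclude a tree, and to $K_{2,t}$-minor-free graphs. It also applies to $k$-outerplanar graphs, since these form a minor-closed class and series-parallel graphs have unbounded outerplanarity.

### 3.1 A simple approximation algorithm

In this subsection, $G$ is connected and $H$-minor-free, and $K$ is given by Theorem 1. The algorithm computes the tree $T$, solves the instance in $T$, and replaces the edges of $T$ by their paths in $G$.

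**Corollary 1.** *One can compute in polynomial time a solution of* WEDP *with congestion $K$ whose profit is at least one fourth of the fractional optimum.*

*Proof.* A fractional solution in $G$ is feasible in $T$. Round it by [6], and use $T\preceq KG$. □

**Corollary 2.** *If all capacities are at least $K$, then* WEDP *has an $8K$-approximation algorithm without congestion. Under the same assumption, one can compute an integer multiflow and a multicut whose values are within a factor of $4K$.*

*Proof.* Apply Theorem 1 to the capacities $\lfloor c/K\rfloor$. This gives a tree with $T\preceq G\preceq 2KT$. A fractional solution in $G$, divided by $2K$, is feasible in $T$, and [6] gives the first claim. For the second, run the algorithm of [10] on $T$. Its multiflow can be routed in $G$. Replacing each edge $e$ of its multicut by $\delta Z_e$ gives a multicut of $G$ that is at most $2K$ times as large. □

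**Corollary 3.** *Unit requests that satisfy the cut condition in $\rho G$, for an integer $\rho\geq 1$, can be routed on single paths with congestion $K\rho$. This can be done deterministically and online, without knowing $\rho$.*

*Proof.* Each request follows its path in $T$, and each edge $e$ of $T$ uses its $c_T(e)$ paths of $G$ in cyclic order. At most $\rho c_T(e)$ requests cross $e$, so each of these paths is used at most $\rho$ times. □

The tree of Corollary 2 cannot exist for unit capacities. Suppose that $G=K_{2,n}$ and $T\preceq G\preceq\alpha T$ with $n>2\alpha$. The path of $T$ between the two vertices of degree $n$ has capacity greater than 2, so it is a single edge. Routing this edge uses both edges at some vertex of degree 2, which then cannot be attached to $T$.

### 3.2 The limit of the method

**Theorem 2.** *For a minor-closed class $\mathcal G$, the following are equivalent.*

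1. *Some series-parallel graph is not in $\mathcal G$.*
2. *$\tau$ is bounded on $\mathcal G$, over all integer capacities.*
3. *There is $\alpha$ such that every $G\in\mathcal G$, with any integer capacities, has a tree $T$ on $V(G)$ with real capacities satisfying $G(\delta S)\le T(\delta S)\le\alpha G(\delta S)$ for all $S$.*

*Proof.* Theorem 1 shows that 1 implies 2, and 2 clearly implies 3. It remains to prove that $\alpha\ge i/4$ when $G=M_{2i}$ with unit capacities. We use the usual averaging over the scales of the diamond graph, as in [12].

In a series-parallel graph, the cut condition implies fractional routability with congestion 2 [3]. So $T$ has a fractional routing in $2\alpha G$. Route every request along $T$, and then according to this fixed routing. Any set of requests that is feasible in $G$ then puts a load of at most $2\alpha$ on each edge.

For $1\le\ell\le i$, the graph $G$ is $M_{2\ell}$ with each edge replaced by a copy of $M_{2(i-\ell)}$, which we call an $\ell$-block. An $\ell$-block has $4^{i-\ell}$ edges. Its poles are at distance $2^{i-\ell}$ and are joined by $2^{i-\ell}$ edge-disjoint paths. Each vertex $z$ of $M_{2\ell}$ that is not in $M_{2\ell-2}$ lies in two $\ell$-blocks, and these pairs of blocks partition the edges.

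Associate with $z$ a request of $2^{i-\ell}$ units to one of its neighbours in $M_{2\ell}$. Every unit must traverse one of the two blocks at $z$. So this request puts an average load of at least $1/2$ on their edges. Consequently, some edge $e$ receives a load of at least $i/2$ from the $i$ requests whose pairs of blocks contain $e$.

These $i$ requests are feasible together. Indeed, the one of index $\ell$ can use the three $\ell$-blocks that avoid $e$ inside the $(\ell-1)$-block containing $e$, the 0-block being $G$. Hence $2\alpha\ge i/2$. □

## 4 Building trees from smaller trees

The results of this section hold in all graphs.

**Lemma 1.** *Let $J$ consist of a forest $L$ on a set $Y$ and of a vertex $z$ joined to each $y\in Y$ with capacity $d(y)\geq 0$. There is a tree $T$ with $J\preceq T\preceq 11J$. It consists of a subforest $L'$ of $L$, with capacities at most tripled, and of one edge from $z$ to a root in each component of $L'$. These root edges can be routed together in $8J$.*

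*Proof.* Root each component of $L$. Let $\ell_u$ be the capacity of the edge from $u$ to its parent, or 0 if there is none. Working upwards, keep this edge if $f(u)\le2\ell_u$ and drop it otherwise, where
$$f(v)=d(v)+\sum_{u\text{ kept child of }v}f(u)+\sum_{u\text{ dropped child of }v}\ell_u .$$
The kept edges form $L'$. Join the top vertex of each component of $L'$ to $z$. Give the edge of $T$ above $v$ the capacity $f(v)+\ell_v$ of its fundamental cut in $J$. This is at most $3\ell_v$ for a kept edge, and at most $2f(v)$ for a root edge.

It suffices to send $f(r)$ units from every root $r$ to $z$ in $4J$. Working downwards, each vertex $v$ holds at most $2f(v)$ units, and distributes them in proportion to the terms of $f(v)$. The edge $vz$ receives at most $2d(v)$. A kept edge receives at most $2f(u)\le4\ell_u$. A dropped edge receives at most $2\ell_u<f(u)$, so that $u$ holds at most $2f(u)$ units, including its own. □

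**Lemma 2.** *Let $\tau(G,Z)\le\alpha$, and let $Y$ be disjoint from $Z$. Let $L\preceq\alpha G$ be a forest on $Y$, and let $d$ be a supply on $Y$ that can be sent to $Z$ in $\alpha G$. Suppose that*
$$\lambda_G\big(S,(Y\setminus S)\cup Z\big)\le L(\delta S)+d(S)\qquad\text{for all }S\subseteq Y. \tag{1}$$
*Then $\tau(G,Y\cup Z)$ is bounded by a function of $\alpha$.*

*Proof.* Take a tree $T_0$ for $Z$ of quality $\alpha$, with capacities lowered to $\lambda_G(Z_e,Z\setminus Z_e)$. Root it, and let $Z_e$ be the side below $e$. Let $X_e$ be the inclusionwise minimal set with $X_e\cap Z=Z_e$ and $G(\delta X_e)=c_{T_0}(e)$. By the usual uncrossing of minimum cuts, the sets $X_e$ are nested or disjoint exactly as the sets $Z_e$ are. Hence there is a map $\pi:V\to Z$ with $X_e=\pi^{-1}(Z_e)$ for all $e$.

Apply Lemma 1 to $L$ and $d$, obtaining a tree $T'$ with subforest $L'$. Replace each root edge $rz$ by $r\pi(r)$, and add $(1+6\alpha)T_0$. Call the resulting tree $T$.

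By (1), the edges coming from $T'$ have sufficient capacity. Consider an edge $e$ of $T_0$. Its side in $T$ is $Z_e\cup Y_e$, where $Y_e$ is the union of the components of $L'$ whose roots lie in $X_e$. Put $S^+=Y_e\setminus X_e$ and $S^-=(Y\cap X_e)\setminus Y_e$. Neither set contains a root, and every edge of $L'$ leaving either set crosses $X_e$. By (1), there are sets $X^\pm$ with $X^\pm\cap(Y\cup Z)=S^\pm$ and
$$G(\delta X^\pm)\le T'(\delta S^\pm)\le3L(\delta X_e)\le3\alpha\,G(\delta X_e).$$
The set $(X_e\cup X^+)\setminus X^-$ shows that $e$ has sufficient capacity.

We now route $T$. The forest $L'$ is routed in $3\alpha G$. By Lemma 1, the units of the root edges can be sent from the roots to $Z$ in $16\alpha G$. A unit from $r$ then continues along $T_0$ to $\pi(r)$. It uses $e$ only if it has already crossed $\delta X_e$, so these continuations fit in $16\alpha T_0$. Since $T_0\preceq\alpha G$, the lemma follows. □

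Taking $Y=\{y\}$ and $d(y)=\lambda_G(y,Z)$ repeatedly, we see that $\tau(G,Z)$ *is bounded by a function of* $|Z|$.

**Lemma 3.** *Let $\tau(G,Z)\le\alpha$, and let $\mathcal P$ be a partition of $V$ such that $d_{\mathcal P}$ can be sent to $Z$ in $\alpha G$. If $\tau(G[P\setminus Z])\le\alpha$ for every part $P\not\subseteq Z$, then $\tau(G)$ is bounded by a function of $\alpha$.*

*Proof.* Apply Lemma 2, with $\alpha+1$, to $Y=V\setminus Z$. Let $L$ be the union of the trees of the graphs $G[P\setminus Z]$. Let $d(y)$ be $d_{\mathcal P}(y)$ plus the capacity of the edges from $y$ to $Z$. □

A *retraction* onto $B\subseteq V$ is a map $\pi:V\to B$ that fixes $B$. We also view it as the partition into its fibres. Let $\pi G$ be the graph on $B$ obtained by identifying each fibre to one vertex. Let $R_\pi$ be the graph with an edge $v\pi(v)$ of capacity $d_\pi(v)$ for each $v$. Note that $\pi G\preceq R_\pi+G$.

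**Lemma 4.** *If $G$ is connected and $B\ne\emptyset$, there is a retraction $\pi$ onto $B$ with connected fibres and $R_\pi\preceq3|B|G$.*

*Proof.* We use induction on $|B|$, the case $|B|=1$ being trivial. Take a cut $(U,U')$ of least capacity $\lambda$ among those that split $B$, and choose $a\in B\cap U$ and $a'\in B\cap U'$. This is a minimum $a$–$a'$ cut, so both sides are connected. Apply the induction hypothesis to $G[U]$ and $G[U']$.

A maximum $a$–$a'$ flow takes the ends of the new cut edges to $a$ and $a'$, with congestion 1. The $\lambda$ units collected at $a$ can be distributed in any way over $B$ with congestion 1, since every cut splitting $B$ has capacity at least $\lambda$. The same holds at $a'$. Thus the congestion increases by at most 3. □

**Lemma 5.** *Let $\tau(J)\le\alpha$, and let $\pi$ be a retraction with $R_\pi+J\preceq qJ$. There is a forest $F$, consisting of one tree on each fibre, such that $J\preceq F+\pi J$ and $F\preceq11\alpha qJ$.*

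*Proof.* Let $J\preceq T\preceq\alpha J$. For $a$ in the image of $\pi$, obtain $J_a$ and $T_a$ by identifying with $a$ all the vertices outside $\pi^{-1}(a)$. Since $T_a-a$ is a forest, Lemma 1 gives a tree $F_a$ with $J_a\preceq F_a\preceq11\alpha J_a$. The graph $\sum_aJ_a$ consists of $R_\pi$ and the edges inside the fibres. Hence $\sum_aJ_a\preceq qJ$ and $J\preceq\sum_aJ_a+\pi J$. Take $F=\sum_aF_a$. □

## 5 Layers in graphs of bounded tree-width

Fix $k$ such that $H$ is a minor of $M_k$. Graphs that exclude a fixed planar minor have bounded tree-width [20]. It is therefore enough to prove, by induction on $w$, that $\tau$ is bounded on the $M_k$-minor-free graphs of tree-width at most $w$. The case $w=0$ is trivial, and components can be treated separately.

From now on, $w\ge1$, the claim holds for $w-1$, and $G$ is a connected $M_k$-minor-free graph of tree-width at most $w$. All bounds may depend on $k$ and $w$. We put $q=3w+1$.

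### 5.1 Layers and torsos

An optimal elimination ordering gives a rooted tree on $V$ with the following properties. Every edge of $G$ joins a vertex to one of its ancestors. The set $C_x$ consisting of $x$ and its descendants is connected in $G$. The set $\partial x$ of neighbours of $C_x$ outside $C_x$ has at most $w$ elements. The words *ancestor* and *descendant* will refer to this tree.

Let $G_x$ be the graph on $V_x=C_x\cup\partial x$ formed by the edges that have an end in $C_x$. For each vertex $x$ other than the root, fix a retraction $\pi_x$ of $G_x$ onto $\partial x$ as in Lemma 4, and put $Q_x=\pi_xG_x$. Then $Q_x\preceq qG_x$.

A *layer* at such a vertex $x$ is a set $A\subseteq C_x$ that contains $x$ and is closed under taking ancestors within $C_x$. Its *frontier* consists of the topmost vertices of $C_x\setminus A$. Its *top edges* are the edges of $G_x$ that lie in no $G_y$ with $y$ in the frontier. Its *torso* $J(A)$ is the graph on $A\cup\partial x$ formed by the top edges and the graphs $Q_y$, for $y$ in the frontier.

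The torso is obtained from $G_x$ by contracting connected sets. So it is a minor of $G$, and routings in $G_x$ between its vertices induce routings in it. Moreover, $J(A)\preceq qG_x$.

We say that $A$ is *$\alpha$-split* if there are a set $Z$ with $\partial x\subseteq Z\subseteq A\cup\partial x$ and a partition $\mathcal P$ of $V_x$ such that:

- (S1) $\tau(G_x,Z)\le\alpha$;
- (S2) $d_{\mathcal P}$ can be sent to $Z$ in $\alpha G_x$;
- (S3) there are no $u\in A$ and $P\in\mathcal P$ with $\partial u\subseteq P\setminus Z$.

**Lemma 6.** *If $A$ is $\alpha$-split, then $\tau(J(A))$ is bounded by a function of $\alpha$.*

*Proof.* We apply Lemma 3 to $J=J(A)$ and the restriction of $\mathcal P$. Since $J\preceq qG_x$, multiplying the tree of (S1) by $q$ gives $\tau(J,Z)\le q\alpha$.

In the routing of $J$ in $qG_x$, every path representing a cut edge of $J$ contains a cut edge of $G_x$. Send each end of the path along it to the nearest cut edge, and from there to $Z$ using (S2). Thus the supply of the restricted partition can be sent to $Z$ in $(q+q\alpha)G_x$, and hence in $(q+q\alpha)J$.

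Joining every vertex $u$ to all of $\partial u$ yields a chordal graph that contains $J$. Eliminating descendants first is a perfect elimination ordering of this graph. By (S3), each $u\in A\cap(P\setminus Z)$ has at most $w-1$ later neighbours in $P\setminus Z$. So $J[P\setminus Z]$ is a minor of $G$ of tree-width at most $w-1$, and the induction hypothesis applies to it. □

### 5.2 Combining layers

A set $\mathcal X$ of non-root vertices is *$\alpha$-elementary* if $\mathcal X\cap C_x$ is an $\alpha$-split layer at $x$ for every $x\in\mathcal X$. In that case every set $\mathcal X\cap C_y$ is also $\alpha$-elementary. A set is *$(\alpha,r)$-covered* if it is the union of a family of $\alpha$-elementary sets such that each root-to-leaf path meets at most $r$ of them.

**Lemma 7.** *If a layer $A$ at $x$ is $(\alpha,r)$-covered, then $\tau(J(A))$ is bounded by a function of $\alpha$ and $r$.*

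*Proof.* We use induction on $r$. Let $A_0$ be a member of the family that contains $x$. It is an $\alpha$-split layer, so $J(A_0)$ has a tree $T_0$ of bounded quality by Lemma 6.

Let $y\in A$ be in the frontier of $A_0$. The layer $A\cap C_y$ is $(\alpha,r-1)$-covered, so its torso $J_y$ has a tree of bounded quality $\beta$. Lemmas 4 and 5 give a retraction $\rho_y$ of $J_y$ onto $\partial y$ and a forest $F_y$ such that
$$J_y\preceq F_y+\rho_yJ_y,\qquad F_y\preceq11\beta qJ_y .$$
Contracting $G_y$ in the relations $\rho_yJ_y\preceq q^2G_y$ and $Q_y\preceq qG_y$, we get $\rho_yJ_y\preceq q^2Q_y$ and $Q_y\preceq qJ_y$.

The torso $J(A)$ arises from $J(A_0)$ by replacing these graphs $Q_y$ with the graphs $J_y$. Therefore $J(A)\preceq q^2T_0+\sum_yF_y$ and $J(A_0)\preceq qJ(A)$. It follows that $q^2T_0+\sum_yF_y$ is a tree of bounded quality for $J(A)$. □

**Lemma 8.** *Let $x$ be a non-root vertex.*

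*(a) The set $\mathcal B_x=\{u\in C_x:\partial u\cap\partial x\ne\emptyset\}$ is $\alpha$-elementary for a bounded $\alpha$.*

*(b) Let $\mathcal P$ be a partition of $V_x$ such that $d_{\mathcal P}$ can be sent to $\partial x$ in $\beta G_x$. Let $\mathcal X$ be the set of $u\in C_x$ such that $G_u$ contains a cut edge. If $\partial u$ meets two parts for every $u\in\mathcal X$, then $\mathcal X$ is $\alpha$-elementary, with $\alpha$ bounded by a function of $\beta$.*

*Proof.* Both sets are closed under ancestors within $C_x$. For a member $u$, take $Z=\partial u$. Then (S1) holds because $|Z|\le w$. In (a), take the trivial partition. Every member below $u$ has a vertex of $\partial x\cap\partial u$ in its boundary, which gives (S3). In (b), restrict $\mathcal P$ to $V_u$, so that (S3) is the hypothesis. For (S2), stop each flow path that starts in $C_u$ when it first reaches $\partial u$. □

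## 6 Keeping a flow inside a layer

A *network* $N$ is a graph with positive real capacities, a source $s$ and a sink $t$, together with a set $\mathcal F$ of non-root vertices of $G$, called *full*. The set $\mathcal F$ is closed under descendants. For $x\in\mathcal F$, we require that $G_x$ be a subgraph of $N$ with the same capacities, that no other edge of $N$ meet $C_x$, and that $s,t\notin C_x$.

The network *contains* $M_j$ if it has an $M_j$ minor in which the branch sets of the two poles contain $s$ and $t$, respectively. Flows in this section may be fractional. The main result of the section is the following.

**Theorem 3.** *For all $j\ge0$ and $0<\varepsilon<1$, there are positive integers $\alpha,r,C$ with the following property. Let $N$ be a network that does not contain $M_j$, and let $f$ be its maximum flow value. Then there are*

- *an $(\alpha,r)$-covered set $\mathcal S\subseteq\mathcal F$, closed under ancestors within $\mathcal F$, and*
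- *an $s$–$t$ flow of value $f$, with congestion at most $C$ on all edges and at most $\varepsilon$ on the edges of $G_x$ for every $x\in\mathcal F\setminus\mathcal S$.*

### 6.1 Levels

Suppose $f>0$, and fix $0<\sigma<1$. Given integer *levels* $p(v)$, call an edge *flat* if its ends have the same level, and *steep* otherwise.

**Lemma 9.** *There are levels and an acyclic maximum flow $\varphi$ such that every flat edge $e$ carries at most $\sigma c(e)$, and every steep edge $e$ carries at least $\sigma c(e)$ towards its higher end.*

*Proof.* Replace each edge, in each direction, by an arc of capacity $\sigma c(e)$ and cost 0 and an arc of capacity $(1-\sigma)c(e)$ and cost 1. Take a minimum cost flow of value $f$ and integer optimal potentials $p$. An arc $uv$ is saturated if $p(v)-p(u)$ exceeds its cost, and unused if $p(v)-p(u)$ is smaller than its cost. This gives both bounds. Cycles of the flow are flat, and can be cancelled. □

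Fix a decomposition $\Gamma$ of $\varphi$ into $s$–$t$ paths, of total weight $f$. Levels do not decrease along these paths. Any two of them visit their common vertices in the same order.

A set $U$ is *closed* if every edge of $\delta U$ is steep and has its lower end in $U$. A path of $\Gamma$ never enters a closed set, and leaves it at most once. So $N(\delta U)\le f/\sigma$. The sets $\{v:p(v)\le\ell\}$ are closed, and we call their cuts *level cuts*.

**Lemma 10.** *If $U$ is closed, then $\mathcal X(U)=\{x\in\mathcal F: G_x\text{ has an edge of }\delta U\}$ is $\alpha$-elementary, with $\alpha$ bounded by a function of $\sigma$.*

*Proof.* Let $x\in\mathcal X(U)$. The paths of $\Gamma$ through an edge $e$ of $G_x$ in $\delta U$ have weight at least $\sigma c(e)$. Inside $G_x$, they lead backwards to $\partial x\cap U$ and forwards to $\partial x\setminus U$. Different edges of $\delta U$ use different paths. So Lemma 8(b) applies, with $\beta=\lceil1/\sigma\rceil$. □

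### 6.2 The subgraphs that meet a large part of the flow

Fix $0<\theta<1$. Call $x\in\mathcal F$ *light* if the paths of $\Gamma$ that meet $V_x$ have weight less than $\theta f$. Let $\mathcal X_\theta$ be the set of full vertices $x$ that are not light and for which $G_x$ has a steep edge. Like $\mathcal X(U)$, this set is closed under ancestors within $\mathcal F$.

**Lemma 11.** *The set $\mathcal X_\theta$ is $\alpha$-elementary, with $\alpha$ bounded by a function of $\sigma$ and $\theta$.*

*Proof.* Fix $x\in\mathcal X_\theta$ and put $A=\mathcal X_\theta\cap C_x$. We work in $G_x$. Let $h\le f/\sigma$ be the largest capacity of a level cut of $G_x$. Put $g=\theta f/w$ and $m=\lceil w^2/\theta\rceil$. Choose an integer $\kappa>4mw/(\sigma\theta)$, so that
$$\kappa\, g/(2m)>2h. \tag{2}$$

*Hubs.* For each $u\in A$, choose a vertex of $\partial u$ that lies on paths of $\Gamma$ of weight at least $g$. Call it *marked* if it is not in $\partial x$. Marked vertices belong to $A$.

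A *segment* is a subpath of a path of $\Gamma$ in $G_x$ with its ends in $\partial x$ and its inner vertices in $C_x$. The segments have total weight at most $wf\le mg$. Two marked vertices are *linked* if the segments through both have weight at least $g/(2m)$. Among any $2m$ marked vertices, two are linked. Otherwise the segments through them would have weight greater than $2mg-\binom{2m}{2}g/(2m)>mg$.

In each level, choose a maximal set of pairwise unlinked marked vertices, and call them *hubs*. Let $Z$ consist of $\partial x$ and all the hubs.

*Chains of hubs.* For a hub $z$, let $z^+$ be a hub linked to $z$ on the lowest possible level above $p(z)$. If there is none, write $z^+=\infty$ and $p(z^+)=\infty$. The *span* of $z$ is the interval $[p(z),p(z^+))$. Hubs whose spans share a level are pairwise unlinked, so each level lies in fewer than $2m$ spans. By (2), $h$ units can be sent from $z$ to $z^+$, or to $\partial x$ if $z^+=\infty$, in $\kappa G_x$. This flow uses only the levels from $p(z)$ to $p(z^+)$.

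The arcs $zz^+$ between hubs form a forest. At each hub with entering arcs, select one whose subtree reaches the lowest level. The selected arcs partition the hubs into paths, called *chains*. The span of a chain is the union of the spans of its hubs, and is an interval.

If a chain ends at $z$ and $z^+\ne\infty$, its *parent* is the chain through $z^+$. By the selection rule, the span of the parent contains that of the child. So the parent relation has depth less than $2m$. The chains of each depth can be divided into fewer than $2m$ classes, each with pairwise disjoint spans, since interval graphs are perfect. This gives fewer than $4m^2$ classes in all.

*Proof of (S1).* Starting from $\partial x$, we add the classes in order of increasing depth, each by one application of Lemma 2. Let $Z'$ be the current set, and let $Y$ be the set of hubs of the next class. The hubs of $Y$ have distinct levels.

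Let $L$ join consecutive hubs of each chain with capacity $4h$. Take an integral maximum flow from $Y$ to $Z'$, and let $d_0(y)$ be the amount that starts at $y$. Let $d=d_0$, increased by $4h$ at the last hub of each chain. Since the spans are disjoint, each edge is used by at most two of the flows from $z$ to $z^+$ with $z\in Y$. Hence $L\preceq8\kappa G_x$, and $d$ can be sent to $Z'$ in $(8\kappa+1)G_x$.

To verify (1), let $X\supseteq Y$ define a minimum cut between $Y$ and $Z'$. Divide $S\subseteq Y$ into maximal runs of consecutive hubs of a chain. For a run $S'$, let $X'$ be the part of $X$ in the range of levels from the first to the last hub of $S'$. Then $X'\cap(Y\cup Z')=S'$.

An edge of $\delta X'$ either lies in one of the two level cuts bounding this range, or is an edge of $\delta X$ inside the range. The edges of the second kind are saturated by the maximum flow. The part of this flow that starts in $S'$ has value $d_0(S')$. The rest can enter the range only through the two level cuts. Thus
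$$G_x(\delta X')\le4h+d_0(S').$$
The last hub of the run contributes $4h$ to $L(\delta S)+d(S)-d_0(S)$. Summing over the runs gives (1), and (S1) follows.

*Proof of (S2).* Let $d_1(v)$ be the capacity of the steep edges of $G_x$ at $v$. Its sum over any level is at most $2h$. For each level $\ell$ containing hubs, choose a subset $W_\ell$ of this level that contains its hubs and minimizes
$$d_1(W_\ell)+\kappa\cdot(\text{capacity of the flat edges leaving }W_\ell).$$
The minimum is at most $2h$, as the whole level shows. Every marked vertex of level $\ell$ is a hub or is linked to a hub of that level, through flat edges. By (2), it therefore belongs to $W_\ell$.

Let $\mathcal P$ consist of the sets $W_\ell$ and the set of all remaining vertices. Let $X\subseteq W_\ell$ contain no hub. Comparing $W_\ell$ with $W_\ell\setminus X$ shows that $d_{\mathcal P}(X)$ is at most $\kappa$ times the capacity between $X$ and $W_\ell\setminus X$. So the restriction of $d_{\mathcal P}$ to $W_\ell$ can be sent to the hubs in $\kappa G_x[W_\ell]$. The supply of the remaining vertices first crosses the cut edges and then follows the same routes. This proves (S2), with congestion $2\kappa+1$.

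*Proof of (S3).* Let $u\in A$. A path of $\Gamma$ through a steep edge of $G_u$ shows that $\partial u$ meets two levels, so $\partial u$ is contained in no $W_\ell$. Moreover, $\partial u$ contains a vertex of $\partial x\subseteq Z$ or a marked vertex, and marked vertices lie in the sets $W_\ell$. This gives (S3). □

### 6.3 Proof of Theorem 3

We use induction on $j$. If $j=0$, then $f=0$, and there is nothing to prove when $f=0$. Suppose that the theorem holds for $j$, and that $N$ does not contain $M_{j+1}$. Put $\eta=\varepsilon/(8w^2)$, and let $\alpha_1,r_1,C_1$ be the constants for $j$ and $\eta$. We use the notions of Sections 6.1 and 6.2 with
$$\sigma=\eta/C_1,\qquad\theta=\eta/8 .$$

**Strands.** A *strand* is a triple $(x,a,b)$ with $x\in\mathcal F$ and distinct $a,b\in\partial x$. Let $\varphi_{xab}$ be a maximum flow from $a$ to $b$ in $G_x$ that has its inner vertices in $C_x$ and is bounded by $\varphi$, in the direction of $\varphi$. Let $\mu_{xab}$ be its value. The paths of $\Gamma$ that *traverse* the strand, that is, go from $a$ to $b$ through $C_x$, have weight at most $\mu_{xab}$.

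If $\mu_{xab}>0$ and $p(a)<p(b)$, we define the *window* of the strand. Put
$$I=\{v\in C_x:p(a)<p(v)<p(b)\}.$$
The window is the network formed by $G[I]$, a new source, a new sink, and the following edges. Take each edge on which $\varphi_{xab}$ leaves level $p(a)$ or enters level $p(b)$, with capacity equal to this flow. Replace an end on level $p(a)$ by the source, and an end on level $p(b)$ by the sink. The full vertices of the window are the $u\in C_x$ with $V_u\subseteq I$. Its maximum flow value is $\mu_{xab}$.

A strand is *bad* if it has a window and this window contains $M_j$. In that case, replace the source by the vertices of level $p(a)$ used by $\varphi_{xab}$, which form a connected set containing $a$. Do the same for the sink. We obtain a model of $M_j$ in $G_x$ with the following property.

(∗) *The model lies in $C_x\cup\{a,b\}$, and the branch sets of its poles contain $a$ and $b$. Each of its vertices outside $I$ is either on level $p(a)$ and in the branch set of $a$, or on level $p(b)$ and in the branch set of $b$.*

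**The first elementary set.** Suppose that $j$ is even. Let $U$ be the set of vertices of $N$ from which a path with nondecreasing levels leads to the vertex $a$ of some bad strand $(x,a,b)$. This set is closed. We put $\mathcal X=\mathcal X(U)$.

No bad strand $(x,a,b)$ has $b\in U$. Otherwise, a nondecreasing path joins $b$ to the vertex $a'$ of a bad strand $(x',a',b')$. Take this path, the two models, and subpaths of $\Gamma$ from $s$ to $a$ and from $b'$ to $t$. By (∗) and the order of the levels, they form two copies of $M_j$ in series. So $N$ contains $M_{j+1}$, a contradiction. Since $G_x$ is connected, it follows that $x\in\mathcal X$ for every bad strand $(x,a,b)$.

If $j$ is odd, we put $\mathcal X=\mathcal X_\theta$.

In both cases, let $\mathcal Y$ be the set of topmost vertices of $\mathcal F\setminus\mathcal X$. Define a digraph $\Lambda$ on the vertices of $N$ outside the sets $C_y$, $y\in\mathcal Y$, as follows.

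- Each edge $e$ in no $G_y$, $y\in\mathcal Y$, gives an *ordinary* arc of capacity $8\varphi(e)$, directed as $\varphi$.
- Each strand $(y,a,b)$ with $y\in\mathcal Y$ gives an arc $ab$. Its capacity is $\eta\mu_{yab}$ if the strand is bad, and $8\mu_{yab}$ otherwise.

**Claim.** *The digraph $\Lambda$ has an $s$–$t$ flow of value $f$.*

If $j$ is even, no arc is bad, and $\Gamma$ gives such a flow. Let $j$ be odd. If $y\in\mathcal Y$ is not light, then $G_y$ has only flat edges, and so $y$ has no bad strand.

Suppose that a set $U$, with $s\in U$ and $t\notin U$, has outgoing capacity less than $f$ in $\Lambda$. Let $m_0$ be the sum of the values $\varphi(e)$ and $\mu_{yab}$ over the outgoing arcs that are not bad. Let $m_1$ be the corresponding sum over the bad ones. Then $m_0<f/8$ and $m_1<f/\eta$.

By the max-flow min-cut theorem, we can extend $U$ into each $C_y$ so that the flow $\varphi$ leaving $U$ on edges of $G_y$ is at most
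$$\sum_{a\in\partial y\cap U,\ b\in\partial y\setminus U}\mu_{yab}.$$
An *exit* of a path is an edge on which it leaves the extended set $U$.

Draw two paths $\gamma_1,\gamma_2$ independently from $\Gamma$, with probabilities proportional to the weights. For $i=1,2$, consider two events.

- (E1) The path $\gamma_i$ has an exit on an ordinary arc, or has an exit in some $G_y$ with $y\in\mathcal Y$ not light, or traverses a strand of some $y\in\mathcal Y$ that leaves $U$ and is not bad.
- (E2) The path $\gamma_i$ has an exit in some $G_y$ with $y\in\mathcal Y$ light, and $\gamma_{3-i}$ meets $V_y$.

The probability of (E1) is at most $m_0/f<1/8$. That of (E2) is at most $\theta(m_0+m_1)/f<1/4$. So we can fix $\gamma_1,\gamma_2$ for which none of the four events occurs. In particular, if both paths meet $V_y$ for some $y\in\mathcal Y$, then neither has an exit in $G_y$.

There are two consecutive common vertices $z,z'$ of the paths with $z\in U$ and $z'\notin U$. If $z$ lies in some $C_y$, $y\in\mathcal Y$, then both paths stay in $U$ from $z$ until they reach $\partial y$. Similarly, if $z'$ lies in such a set $C_y$, then both paths are outside $U$ from their last visit to $\partial y$ until $z'$.

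Hence the subpath $\gamma_i[z,z']$ traverses a whole arc of $\Lambda$ that leaves $U$. Since (E1) fails, this arc is a bad strand $(y_i,a_i,b_i)$. The traversal contains an exit, so $\gamma_{3-i}$ avoids $V_{y_i}$. In particular $y_1\ne y_2$, and the two models given by (∗) are disjoint.

The connected subgraphs
$$\gamma_1[s,a_1]\cup\gamma_2[z,a_2]\qquad\text{and}\qquad\gamma_1[b_1,t]\cup\gamma_2[b_2,z']$$
are disjoint. By (∗) and the monotonicity of levels, the first meets the models only in the branch sets of $a_1$ and $a_2$. The second meets them only in those of $b_1$ and $b_2$. We obtain two copies of $M_j$ in parallel, so $N$ contains $M_{j+1}$. This contradiction proves the claim.

**The flow.** We turn the flow of the claim into a flow in $N$. Ordinary arcs have congestion at most 8. The flow on the arc of a strand $(y,a,b)$ is routed in $G_y$ as follows.

If the strand is bad, we use a multiple of $\varphi_{yab}$, with congestion at most $\eta$. If $p(a)=p(b)$, we do the same. Only flat edges are then used, so the congestion is at most $8\sigma\le8\eta$.

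Every other strand with $\mu_{yab}>0$ has a window that does not contain $M_j$. The induction hypothesis gives a set $\mathcal S_{yab}$ and a flow of value $\mu_{yab}$ in the window, which we may assume acyclic. Each edge at the source carries at most $C_1$ times its capacity. So these edges can be fed from $a$ by a flow of at most $C_1\varphi_{yab}$ on the flat edges of level $p(a)$. This has congestion at most $C_1\sigma=\eta$. We treat the sink in the same way, and scale the resulting flow from $a$ to $b$ by a factor of at most 8.

Each $y$ has at most $w^2$ strands, so the total congestion is at most $C=8w^2C_1$.

**The set $\mathcal S$.** Let $\mathcal S$ be the union of $\mathcal X$ and, for each strand of the last kind, of $\mathcal S_{yab}$ and the three sets
$$\mathcal B_y,\qquad C_y\cap\mathcal X(\{v:p(v)\le p(a)\}),\qquad C_y\cap\mathcal X(\{v:p(v)<p(b)\}). \tag{3}$$
By Lemmas 8, 10 and 11, $\mathcal S$ is $(\alpha,r)$-covered, with $\alpha$ bounded in terms of $j$ and $\varepsilon$, and $r=1+w^2(r_1+3)$.

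Suppose that $u\in C_y$ belongs to none of the sets (3). Then $V_u\subseteq C_y$, and the connected graph $G_u$ has no edge in the two level cuts that bound the window. Hence either $V_u\subseteq I$ or $V_u\cap I=\emptyset$.

This has two consequences. First, an ancestor in $C_y$ of a member of $\mathcal S_{yab}$ is full in the window or belongs to one of the sets (3). So $\mathcal S$ is closed under ancestors within $\mathcal F$.

Second, let $u\in C_y\setminus\mathcal S$. If $V_u\subseteq I$, then $u$ is full in the window and is not in $\mathcal S_{yab}$. If $V_u\cap I=\emptyset$, then the strand can use $G_u$ only on the flat edges of levels $p(a)$ and $p(b)$. In both cases it causes congestion at most $8\eta$ on $G_u$. Summing over all the strands of $y$ gives at most $8w^2\eta=\varepsilon$. The proof of Theorem 3 is complete. □

## 7 Proof of Theorem 1

We complete the induction on $w$ begun in Section 5. Let $\alpha,r,C$ be given by Theorem 3 for $j=k$ and $\varepsilon=1/(qw^2)$.

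**One layer.** Let $x$ be a non-root vertex. For distinct $a,b\in\partial x$, view $G_x$ as a network with source $a$, sink $b$ and $\mathcal F=C_x$. It does not contain $M_k$, so Theorem 3 gives a set $\mathcal S_{ab}$.

Let $A_x$ be the union of these sets, of $\mathcal B_x$, and of the set of $u\in C_x$ such that $G_u$ contains a cut edge of $\pi_x$. Lemma 8(b) applies to this last set. Indeed, the fibres of $\pi_x$ are connected and meet $\partial x$, so every fibre that meets $V_u$ also meets $\partial u$.

Thus $A_x$ is a layer, covered with bounded parameters. By Lemma 7, its torso $J_x$ satisfies $\tau(J_x)\le\beta$ for a bounded $\beta$. Let $E_x$ be the graph of its top edges, and let $\mathcal Y_x$ be its frontier.

Each $G_y$ with $y\in\mathcal Y_x$ lies in one fibre of $\pi_x$. So $\pi_x$ restricts to a retraction of $J_x$ with the same cut edges. We have $\pi_xJ_x=Q_x$ and $R_{\pi_x}\preceq3wJ_x$. Lemma 5 gives a forest $F_x$ on $A_x\cup\partial x$, with one vertex of $\partial x$ in each component, such that
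$$J_x\preceq F_x+Q_x,\qquad F_x\preceq11\beta qJ_x. \tag{4}$$

The edge $ab$ of $Q_x$ has capacity at most $q\lambda_{G_x}(a,b)$. By Theorem 3, $w^2$ times this amount can be sent from $a$ to $b$ with congestion at most $qw^2C$ on $E_x$, and at most 1 on each $G_y$, $y\in\mathcal Y_x$. Contract these graphs $G_y$, and round this single-commodity flow to an integral one. There are at most $w^2-1$ unordered pairs $\{a,b\}$. With $C'=qw^4C$, we obtain
$$w^2Q_x\preceq C'E_x+(w^2-1)\sum_{y\in\mathcal Y_x}Q_y. \tag{5}$$

**All the layers.** Let $\mathcal N$ be the smallest set that contains the children of the root and contains $\mathcal Y_x$ whenever it contains $x$. The layers $A_x$, $x\in\mathcal N$, partition the non-root vertices, and the graphs $E_x$ partition the edges of $G$. Hence $T=\sum_{x\in\mathcal N}F_x$ is a tree on $V$.

We have $G_x=E_x+\sum_{y\in\mathcal Y_x}G_y$ and $J_x=E_x+\sum_{y\in\mathcal Y_x}Q_y$. By induction from the leaves, (4) and (5) give, for every $x\in\mathcal N$,
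$$G_x\preceq Q_x+\sum_{y\in\mathcal N\cap C_x}F_y,\qquad (w^2-1)Q_x+\sum_{y\in\mathcal N\cap C_x}Q_y\preceq C'G_x .$$
If $x$ is a child of the root, then $|\partial x|=1$, and $Q_x$ has no edge. Summing over these children, we get
$$G\preceq T\preceq11\beta q\Big(G+\sum_{y\in\mathcal N}Q_y\Big)\preceq11\beta q(1+C')\,G .$$
This completes the induction.

**Running time.** For fixed $H$, the construction computes an elimination ordering of bounded width, maximum and minimum cost flows, and path decompositions. It also tests for fixed rooted minors, which takes polynomial time [21]. The random paths of Section 6.3 serve only to prove that a flow exists.

The recursions on $w$, $j$ and $r$ have bounded depth, and each call makes polynomially many others. The recursion of Lemma 4 has depth at most $w$, and the layers of $\mathcal N$ are processed once each. Each routing is stored as one integral flow per routed edge. Two routings are composed by decomposing these flows into paths with multiplicities. Hence the total time is polynomial. □

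## 8 Conclusion

Among minor-closed classes, excluding a series-parallel graph is exactly the condition under which one tree on the vertex set can replace the graph, up to a constant factor, for all capacities. In these classes the tree preserves integral routings as well as cuts. The algorithms for trees then apply with constant congestion, or with none when the capacities exceed a constant.

Two questions remain. First, our constant comes from nested inductions, while the lower bound of Section 3.2 is linear in the depth of the diamond. Is there a polynomial upper bound, at least for $k$-outerplanar graphs? Second, we have not obtained a constant approximation for WEDP without congestion when small capacities are present. The example of $K_{2,n}$ shows that one tree routed in the graph cannot achieve this. It would be interesting to know whether boundedly many trees, each spanning only some of the vertices, are enough.
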